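\documentclass[11pt,letterpaper]{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{thm}[theorem]{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Envy Free Subset Pricing for Single Minded Agents with Limited Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study a seller who prices bundles for $m$ single minded agents so that nobody prefers the bundle and payment of another agent. Fiat and Wingarten showed that revenue can be maximized in polynomial time if supply is unlimited, and also if the bundles are intervals of a line of $n$ items (a highway) and capacities are constant. For general capacities, the known guarantees lose a factor logarithmic in the largest capacity $C$.

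For the highway with arbitrary capacities we give an approximation scheme whose output is exactly envy free. For fixed accuracy it runs in time $N^{O(1)}C^{O(\log\log C)}$, where $N=n+m$. This is polynomial for $C\le N^{O(1/\log\log N)}$, and is always $N^{O(\log\log N)}$. We also show that the problem is strongly NP-hard.

For general bundles, if the welfare linear program can be rounded with loss $\alpha$, we approximate revenue within $\alpha+1$. This gives a factor of $2$ for totally unimodular supply constraints, and $2+\eps$ when all capacities are $\Omega(\eps^{-2}\log n)$. In both cases it is NP-hard to achieve any constant below $2$.

Finally, for multi envy freeness, where an agent may also envy a group of agents, we give a polynomial time $18$-approximation on the highway with arbitrary capacities.
\end{abstract}

\section{Introduction}

A seller has $n$ items, with $c_e$ copies of item $e$. There are $m$ single minded agents with known valuations: agent $i$ wants the bundle $S_i$ and is willing to pay $v_i$ for it. A set $W$ of agents is \textit{feasible} if every item $e$ is requested by at most $c_e$ of its members. An \textit{allocation/pricing} is a feasible set $W$ of winners together with prices $0\le p_i\le v_i$ for $i\in W$. Its revenue is $\sum_{i\in W}p_i$.

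The price of a bundle need not be a sum of item prices. Fiat and Wingarten~\cite{FW09} call this \textit{subset pricing}, and consider two fairness requirements for it. Let $q_i=p_i$ if $i$ wins and $q_i=v_i$ if $i$ loses.

\begin{defn}
An allocation/pricing is envy free if $q_i\le p_j$ for every agent $i$ and winner $j$ with $S_i\subseteq S_j$.
\end{defn}

\begin{defn}
An allocation/pricing is multi envy free if $q_i\le\sum_{j\in Z}p_j$ for every agent $i$ and every $Z\subseteq W$ with $S_i\subseteq\bigcup_{j\in Z}S_j$.
\end{defn}

With unlimited supply, the best envy free allocation/pricing can be found in polynomial time~\cite{FW09}. With limited supply the problem contains set packing. That hardness, however, comes from choosing a feasible set and says nothing about envy. Our question is what happens when feasible sets are easy to choose. Envy alone is then tractable, and so is supply alone. How well can the two be handled together?

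The main example is the \textit{highway problem}, in which the items lie on a line and every bundle is an interval, as with seats on a train or nights in a hotel. The highway algorithms of~\cite{FW09} have the capacity in the exponent, so they are polynomial only for a constant number of seats or rooms.

\section{Our Results}

Let $C$ be the largest capacity and let $N=n+m$. Table~\ref{tab} summarizes the results. All of them are for single minded agents. An \textit{$\alpha$-rounding} is an algorithm that rounds fractional allocations and loses at most a factor $\alpha$ in weight (Definition~\ref{def:round}).

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Notion & Instances & Known ratio & New ratio & NP-hard\\
\hline
Envy free & highway & exact for $C=O(1)$; & $1+\eps$, in time & exact\\
 & & $O(\log C)$ & $N^{O_\eps(1)}C^{O_\eps(\log\log C)}$ & (strongly)\\
\cline{2-5}
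 & with an $\alpha$-rounding & $O(\alpha\log C)$ & $\alpha+1$ & \\
 & totally unimodular & $O(\log C)$ & $2$ & $2-\eps$\\
 & all $c_e=\Omega(\eps^{-2}\log n)$ & $O(\log C)$ & $2+\eps$ & $2-\eps$\\
\hline
Multi & highway & FPTAS for $C=O(1)$; & $18$ & exact\\
envy free & & $O(\log C)$ & & (strongly)\\
\hline
\end{tabular}
\medskip
\caption{The known results for $C=O(1)$ are from~\cite{FW09}, and the logarithmic ratios follow from~\cite{CS08}. Running times are polynomial unless shown.}
\label{tab}
\end{table}

\begin{enumerate}
\item Given an $\alpha$-rounding, envy free revenue can be approximated within $\alpha+1$ (Theorem~\ref{thm:alpha}).
\item For every $\eps>0$, approximating envy free revenue within $2-\eps$ is NP-hard, even if every bundle contains at most one scarce item and all capacities are at least $n$ (Theorem~\ref{thm:two}). So the approximation threshold is exactly $2$, both for totally unimodular supply constraints and for large supply.
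\item The highway escapes this threshold. With arbitrary capacities, envy free revenue has an approximation scheme with running time $N^{O_\eps(1)}C^{O_\eps(\log\log C)}$ (Theorem~\ref{thm:scheme}). This is our main algorithmic result. The problem is strongly NP-hard (Theorem~\ref{thm:strong}), so it has no FPTAS unless P${}={}$NP.
\item On the highway with arbitrary capacities, multi envy free revenue can be approximated within $18$ (Theorem~\ref{thm:multi}).
\end{enumerate}

The scheme is a PTAS when $C\le N^{O(1/\log\log N)}$. We do not obtain a PTAS for all capacities, and we do not claim that the constant $18$ is tight.

\section{Related Work}

Envy free revenue maximization has mostly been studied with item prices, starting with Guruswami et al.~\cite{Gur05}. For limited supply, Cheung and Swamy~\cite{CS08} turn an LP-based $\alpha$-approximation for welfare into envy free item prices that earn a $1/O(\alpha\log C)$ fraction of the optimal welfare. Their solutions are multi envy free, and to our knowledge theirs were the best guarantees for the problems in Table~\ref{tab} with general capacities. Elbassioni, Fouz and Swamy~\cite{EFS10} extend the method to other valuations, without envy constraints. We take from these papers the use of dual prices of the welfare program, including duals for reduced capacities. Any comparison with welfare must lose a logarithmic factor, so we compare with the optimal revenue itself.

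Pairwise envy freeness with bundle prices has also been studied for identical items~\cite{FFLS12,MSZ15}. With unlimited supply, multi envy free pricing appears as arbitrage free query pricing, where Chawla et al.~\cite{CDKT19} give logarithmic approximations and logarithmic gaps for simple pricings.

\medskip
\noindent{\bf The Highway Problem}

For item prices, Grandoni and Rothvoss~\cite{GR16} give a PTAS with unlimited supply. Grandoni and Wiese~\cite{GW19} give a PTAS with limited supply in which losers may be envious. Elbassioni~\cite{Elb12} gives a quasi-polynomial scheme with approximate envy freeness. These results do not approximate subset pricing, which can earn more than item pricing by an unbounded factor on the highway~\cite{FW09}.

As in~\cite{GR16}, we dissect the highway according to a price, although ours is a dual price that is computed in advance. We also use randomly shifted dissections and portals in the spirit of Arora~\cite{Aro98}, and linear grouping~\cite{FL81}. The multi envy free algorithm uses random low diameter partitions, as in metric embeddings~\cite{Bar96}.

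\section{Notation and Definitions}

Bundles are nonempty, valuations are positive, and agents are listed one by one. Capacities are integers with $1\le c_e\le m$, where $m$ stands for unlimited supply. An item is \textit{scarce} if more than $c_e$ agents request it. We write $v(Z)=\sum_{i\in Z}v_i$, and likewise for other weights. The $m$th harmonic number is $H_m$. In running times we take $C\ge4$ and omit a factor polynomial in the bit length of the valuations. The notation $O_\eps$ hides constants that depend only on $\eps$.

\subsection{Prices Determined by the Winners}

For a set $W$ of agents and a nonempty set $S$ of items, define
\begin{align*}
\pi_W(S)&=\min\{v_j: j\in W,\ S\subseteq S_j\} &&\text{(envy free case)},\\
\pi_W(S)&=\min\{v(Z): Z\subseteq W,\ S\subseteq\textstyle\bigcup_{j\in Z}S_j\}&&\text{(multi envy free case)},
\end{align*}
with $\min\emptyset=\infty$ and $\pi_W(\emptyset)=0$. Let $\rev(W)=\sum_{i\in W}\pi_W(S_i)$, and let $\OPT$ be the maximum of $\rev(W)$ over feasible $W$.

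Call a set function $f$ with $f(\emptyset)=0$ \textit{admissible} if it is nondecreasing and, in the multi envy free case, also subadditive. Item prices are admissible in both cases. The following facts are immediate from the definitions.

\begin{observation}\label{obs}
\begin{enumerate}
\item[(a)] $\pi_W$ is the pointwise largest admissible $f$ with $f(S_j)\le v_j$ for all $j\in W$.
\item[(b)] If $W'\subseteq W$ then $\rev(W')\ge\sum_{i\in W'}\pi_W(S_i)\ge\rev(W)-v(W\setminus W')$.
\item[(c)] A [multi] envy free allocation/pricing with winners $W$ earns at most $\rev(W)$.
\end{enumerate}
\end{observation}

The next lemma shows that $\OPT$ is the optimal revenue, and lets us ignore the envy of losers from now on. The exchange argument is due to~\cite{FW09}, where it is given for multi envy freeness on the highway.

\begin{lem}\label{lem:losers}
For every feasible $W$ there is a [multi] envy free allocation/pricing with revenue at least $\rev(W)$. It can be found in polynomial time in the envy free case, and in the multi envy free case on the highway.
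\end{lem}
\begin{proof}
Suppose a loser $i$ has $v_i>\pi_W(S_i)$. Let $Z\subseteq W$ attain the minimum in $\pi_W(S_i)$; in the envy free case $Z$ is a single agent. Every $j\in Z$ has $\pi_W(S_j)=v_j$, since otherwise we could replace $j$ and cover $S_i$ more cheaply.

The set $W'=(W\setminus Z)\cup\{i\}$ is feasible. All its members can afford the prices $\pi_W$, so $\pi_{W'}\ge\pi_W$. Hence $\rev(W')\ge\rev(W)-v(Z)+\pi_W(S_i)=\rev(W)$.

Repeat this exchange. Prices never fall, so a removed agent never returns, and there are at most $m$ exchanges. At the end set $p_i=\pi_W(S_i)$ for the winners. Every agent has $q_i\le\pi_W(S_i)$, and admissibility of $\pi_W$ gives [multi] envy freeness. On the highway a cheapest cover is found by a shortest path computation. \qed
\end{proof}

\section{Approximate Envy Free Revenue Maximization (Limited Supply, General Bundles)}

\begin{defn}\label{def:round}
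An $\alpha$-rounding is a polynomial time algorithm that, given weights $w_i\ge0$ and a vector $x\in[0,1]^m$ with $\sum_{i:e\in S_i}x_i\le c_e$ for all $e$, finds a feasible $W$ with $w(W)\ge\frac1\alpha\sum_iw_ix_i$.
\end{defn}

\begin{thm}\label{thm:alpha}
On instances with an $\alpha$-rounding, an envy free allocation/pricing with revenue at least $\OPT/(\alpha+1)$ can be computed in polynomial time.
\end{thm}

The idea is to divide the agents according to dual prices. Those who value their bundle above its dual price fit into the supply all together, so for them the supply is unlimited. The others can never pay more than the dual prices collect.

For $0<\theta\le1$ consider the welfare program
\[
\max\Big\{\sum_iv_ix_i:\ \sum_{i:e\in S_i}x_i\le\theta c_e\ \text{ for all }e,\quad x\in[0,1]^m\Big\}.
\]
Let $x$ be an optimal solution, and let $y_e\ge0$ be optimal dual variables for the supply constraints. Put $Y=\sum_ec_ey_e$. Call agent $i$ \textit{rich} if $v_i>y(S_i)$, and let $R$ be the set of rich agents. The next two lemmas hold for both notions of envy.

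\begin{lem}\label{lem:dual}
\begin{enumerate}
\item[(a)] At most $\theta c_e$ rich agents request item $e$.
\item[(b)] Every feasible $W$ has $\sum_{i\in W}y(S_i)\le Y$.
\item[(c)] An $\alpha$-rounding yields a feasible $W_1$ with $\rev(W_1)\ge\theta Y/\alpha$.
\end{enumerate}
\end{lem}
\begin{proof}
By complementary slackness, rich agents have $x_i=1$, agents with $x_i>0$ have $v_i\ge y(S_i)$, and $\sum_ix_iy(S_i)=\theta Y$. This gives (a), and (b) follows from feasibility. For (c), round $x$ with weights $y(S_i)$ on its support and $0$ elsewhere, and drop the agents outside the support. The remaining agents can afford the item prices $y$, so Observation~\ref{obs}(a) applies. \qed
\end{proof}

\begin{lem}\label{lem:sum}
Let $\theta=1$, and let $W_2\subseteq R$ satisfy $\rev(W_2)\ge\frac1\beta\max_{W\subseteq R}\rev(W)$. Then $W_2$ is feasible, and $\max\{\rev(W_1),\rev(W_2)\}\ge\OPT/(\alpha+\beta)$.
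\end{lem}
\begin{proof}
Feasibility follows from Lemma~\ref{lem:dual}(a). Let $W$ be optimal. A winner outside $R$ pays at most $v_i\le y(S_i)$. The winners in $R$ pay at most $\rev(W\cap R)$ in total, by Observation~\ref{obs}(b). So $\OPT\le Y+\rev(W\cap R)\le\alpha\,\rev(W_1)+\beta\,\rev(W_2)$. \qed
\end{proof}

Finding $W_2$ is an unlimited supply problem. In the envy free case it can be solved exactly in polynomial time~\cite{FW09}. (Take a Boolean variable for ``the price of $S_i$ is at least $u$'', for each agent $i$ and valuation $u$. The constraints are implications and the revenue is linear, so this is a maximum closure problem~\cite{Pic76}.) Thus $\beta=1$, and Lemma~\ref{lem:losers} completes the proof of Theorem~\ref{thm:alpha}.

\begin{cor}
Envy free revenue can be approximated in polynomial time within $2$ if the incidence matrix of agents and scarce items is totally unimodular, and within $2+\eps$ if all capacities are $\Omega(\eps^{-2}\log n)$ with a large enough constant.
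\end{cor}
\begin{proof}
In the first case $\alpha=1$. In the second, randomized rounding and its derandomization give $\alpha=1+\eps$~\cite{Rag88}. \qed
\end{proof}

\section{Hardness of Envy Free Allocation/Pricing}

\begin{thm}\label{thm:two}
For every $\eps>0$, it is NP-hard to approximate the optimal envy free revenue within $2-\eps$. This holds even if every bundle contains at most one scarce item and every capacity is at least $n$.
\end{thm}

The supply constraints of such instances are totally unimodular. We build two populations of agents, each able to pay a total of $1$. The seller can collect from both only if the bundles sold to one population overlap heavily.

\begin{proof}
A Label Cover instance is a simple biregular bipartite graph $(U,V,E)$ with maps $\sigma_{uw}:\Sigma\to\Sigma'$ for $uw\in E$. An edge $uw$ is satisfied if $\sigma_{uw}$ sends the label of $u$ to the label of $w$. For every $\delta>0$ there are alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a $\delta$ fraction can~\cite{Raz98,Fei98}.

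A \textit{test} is an ordered pair of edges $(uw,u'w)$, possibly equal, with a common end in $V$. Labels $a,a'$ \textit{pass} the test if $\sigma_{uw}(a)=\sigma_{u'w}(a')$. We need two facts.
\begin{enumerate}
\item[(i)] If at most a $\delta$ fraction of the edges can be satisfied, then every labeling of $U$ passes at most a $\delta$ fraction of the tests. Indeed, at each $w$, two random neighbors agree with probability at most the frequency of the most popular projected label.
\item[(ii)] A subset of $U$ of density $\gamma$ contains both $u$ and $u'$ in at least a $\gamma^2$ fraction of the tests. This follows from Cauchy--Schwarz.
\end{enumerate}

Fix an integer $q\ge3$. Put $\ell=q\ln q$, $d=\lceil q^2\ln q\rceil$ and $\delta=1/(qd\ell^2)$. Let $\mathcal T$ be the set of $d$-tuples of tests. The items are:
\begin{itemize}
\item A \textit{plain} item $(u,t)$ in unlimited supply, for each $u\in U$ and $t\in\{1,\dots,q\}^\Sigma$. Let $n_0$ be their number, and let $Z(u,a)=\{(u,t):t_a=1\}$. (Such product gadgets are standard in set cover reductions~\cite{Fei98}.)
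\item An item $e_\tau$ for each $\tau\in\mathcal T$, with capacity $c=q(n_0+|\mathcal T|)=qn$.
\end{itemize}
The agents are:
\begin{itemize}
\item For each plain item, one \textit{small} agent who wants only this item, with valuation $1/n_0$.
\item For each $\tau\in\mathcal T$, and each choice of a passing pair of labels for each of its $d$ tests, $c$ \textit{large} agents with valuation $1/(c|\mathcal T|)$. They want $e_\tau$ together with the $2d$ sets $Z(u,a)$ given by the chosen labels.
\end{itemize}
The instance has polynomial size, and only the items $e_\tau$ can be scarce.

Suppose all edges can be satisfied, and fix a labeling that does so. Serve all small agents and, for each $\tau$, the $c$ large agents who follow this labeling. The large agents pay their valuations, which sum to $1$. Their bundles cover a $1/q$ fraction of the plain items, and the small agents of the other plain items pay their valuations too. So $\OPT\ge2-1/q$.

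Now suppose at most a $\delta$ fraction of the edges can be satisfied, and let $W$ be feasible. Let $\lambda$ be the fraction of tuples that have a large winner. Let $\mu$ be the fraction of plain items that belong to no large winner. Large winners pay at most $\lambda$ in total. A small agent whose item belongs to a large winner pays at most $1/(c|\mathcal T|)\le1/(qn_0)$. Therefore
\[
\rev(W)\le\lambda+\mu+1/q .
\]
We show that $\mu>2/q$ implies $\lambda\le2/q$.

Let $L(u)$ be the set of labels that the large winners choose for $u$. The fraction of uncovered items among the items $(u,t)$ is $(1-1/q)^{|L(u)|}$. Call $u$ \textit{good} if this is at least $1/q$; then $|L(u)|\le\ell$. Since $\mu>2/q$, at least a $1/q$ fraction of $U$ is good. Call a test good if $u$ and $u'$ are both good. By (ii), at least a $1/q^2$ fraction of the tests are good.

Call a good test \textit{matched} if some pair in $L(u)\times L(u')$ passes it. Choosing a random label from each nonempty list passes any given matched test with probability at least $1/\ell^2$. By (i), at most an $\ell^2\delta$ fraction of the tests are matched. A tuple with a large winner either contains no good test or contains a matched one. Hence
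\[
\lambda\le(1-1/q^2)^d+d\ell^2\delta\le2/q .
\]
So $\OPT\le1+3/q$. The ratio between the two cases tends to $2$ as $q$ grows. \qed
\end{proof}

\section{The Highway Problem}

In this section the items are $1,\dots,n$ and every bundle is an interval. Interval matrices are totally unimodular, so there is a $1$-rounding.

\subsection{Hardness for Arbitrary Capacities}

\begin{thm}\label{thm:strong}
On the highway with arbitrary capacities, envy free and multi envy free revenue maximization are strongly NP-hard.
\end{thm}
\begin{proof}
In unsplittable flow on a path, edges have capacities $u_e$, and tasks $j=1,\dots,k$ have subpaths $P_j$, demands $d_j$ and integer profits $w_j$. We seek a most profitable set of tasks that fits. This is strongly NP-hard even with $d_j\in\{1,2,3\}$~\cite{BSW14}.

Number the tasks by nondecreasing length. Each edge becomes an item, followed by $k$ new items in unlimited supply. The interval of task $j$ runs from the first edge of $P_j$ to the $j$th new item after its last edge. It can be contained only in intervals of later tasks. Put
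\[
\Gamma=1+\sum_jw_j,\qquad h=6k,\qquad a_j=\Gamma(k+j),\qquad b_j=a_j+(d_ja_j-w_j)/h .
\]
Then $a_j<b_j\le a_{j+1}$. Group $j$ consists of $h$ agents with valuation $b_j$ and $d_j$ agents with valuation $a_j$, all requesting the interval of task $j$. Edge $e$ gets capacity $u_e+h\,|\{j:e\in P_j\}|$.

Later groups have valuations at least $b_j$, so the envy free prices in group $j$ depend only on the winners of that group. Suppose it has $t$ winners.
\begin{itemize}
\item If $t=h+d_j$, they pay $(h+d_j)a_j=hb_j+w_j$.
\item If $h\le t<h+d_j$, they pay at most $hb_j$, and this is attained with $t=h$.
\item If $t<h$, they pay at most $hb_j-\Gamma$.
\end{itemize}
An optimal solution therefore has $t\ge h$ in every group, and $\OPT$ equals $\sum_jhb_j$ plus the optimal profit of the tasks.

All valuations lie in $[a_1,2a_1]$. So a cover by two or more winners never lowers a winner's price, and the multi envy free optimum is the same. Multiplying by $h$ makes the valuations polynomially bounded integers. \qed
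\end{proof}

\subsection{Approximation Scheme for Highway Revenue, Arbitrary Capacities, Envy Freeness}

\begin{thm}\label{thm:scheme}
For every fixed $\eps>0$, an envy free allocation/pricing for the highway problem with revenue at least $(1-\eps)\OPT$ can be computed deterministically in time $N^{O_\eps(1)}C^{O_\eps(\log\log C)}$.
\end{thm}

View an interval as a point in the plane. The intervals that cost at most $u$ then lie under a staircase, and a pricing is a family of staircases, one per price. Tracking a staircase exactly costs a dynamic program a factor $N^{O(1)}$, and we need logarithmically many prices.

We therefore use the dual prices for an $\eps$ fraction of the supply. The rich agents then need almost no capacity, and their total valuation is within a logarithmic factor of $\OPT$. For them the staircases can be rounded, leaving polylogarithmically many positions to track. The other relevant agents have valuations within a constant factor of their dual prices. They compete for capacity, but each of them interacts with only a constant number of exact staircases.

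We assume that $1/\eps\ge4$ is an integer and prove a loss of $O(\eps)\OPT$, which suffices. By Lemma~\ref{lem:losers} we only need a feasible set with large $\rev$. Losses from removing agents are bounded by Observation~\ref{obs}(b) throughout.

\subsubsection{Rich and ordinary agents.}
Discard the agents with valuation below $\eps v_{\max}/m$, and round the other valuations down to powers of $1+\eps$. Since $\OPT\ge v_{\max}$, this loses at most $2\eps\OPT$. Restoring the valuations at the end can only increase $\rev$. Rescale so that all valuations lie in $[1,2m/\eps]$. From now on $\OPT$ refers to this instance.

Apply Lemma~\ref{lem:dual} with $\theta=\eps$. We have
\begin{equation}\label{eq:bounds}
Y\le\OPT/\eps,\qquad v(R)\le H_m\OPT .
\end{equation}
The first bound is Lemma~\ref{lem:dual}(c). For the second, the $k$ richest members of $R$ are feasible and can all be charged the $k$th largest valuation in $R$, which is therefore at most $\OPT/k$.

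Let $M=8/\eps^2$ and $b=M^{2/\eps}$. Let $L$ be the least positive integer with $b^L\ge CH_m/\eps$. We discard agents by five rules. The first two are:
\begin{enumerate}
\item[(D1)] Discard $i$ if $v_i<\eps^2y(S_i)$.
\item[(D2)] Discard $j$ if $S_i\subseteq S_j$ for some $i\in R$ with $v_i\ge b^Lv_j$.
\end{enumerate}
From any feasible set, (D1) removes valuation at most $\eps^2Y\le\eps\OPT$. At most $C$ members of a feasible set contain a given bundle, so (D2) removes at most $Cv(R)/b^L\le\eps\OPT$.

Call the remaining agents outside $R$ \textit{ordinary}. Lay out the items as consecutive half-open segments of the real line, giving item $e$ length $y_e+1/n$. The total length is at most $Y+1=O_\eps(m^2)$. The bundle $S_i$ becomes an interval $I_i$ with $y(S_i)\le|I_i|\le y(S_i)+1$. Since $v_i\ge1$,
\begin{equation}\label{eq:len}
v_i\le|I_i|\le2y(S_i)\le2v_i/\eps^2\quad(i\text{ ordinary}),\qquad |I_i|\le2v_i\quad(i\text{ rich}).
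\end{equation}

\subsubsection{Scales, bands and blocks.}
We make three independent uniform random choices. The algorithm will try all their outcomes.

First choose $\sigma\in\{1,\dots,2/\eps\}$, and put $\Delta_s=M^{-\sigma}b^s$ for integers $s$. The \textit{scale} of agent $i$ is the $s\ge1$ with $\Delta_{s-1}\le v_i<\Delta_s$.
\begin{enumerate}
\item[(D3)] Discard an ordinary agent $i$ if $\Delta_s/M\le|I_i|<M\Delta_s$ for some $s$.
\end{enumerate}
This happens with probability $\eps$. A surviving ordinary agent satisfies
\begin{equation}\label{eq:scale}
M\Delta_{s-1}\le|I_i|<\Delta_s/M
\end{equation}
for some $s$, and by (\ref{eq:len}) this $s$ is her scale.

Next choose a residue modulo $L/\eps$, and call the integers with this residue \textit{special}.
\begin{enumerate}
\item[(D4)] Discard an agent whose scale lies in $(g-L,g]$ for a special $g$.
\end{enumerate}
This also happens with probability $\eps$. The \textit{band} of a surviving agent is the least special integer above her scale. Valuations in different bands differ by a factor of more than $b^L$.

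Finally, let $G$ be the least special integer such that $\Delta_{G-1}$ exceeds the length of the highway and all valuations. Then $b^G=N^{O_\eps(1)}$. Place the left end of the highway at a random multiple of $\Delta_0$ in $[0,\Delta_{G-1})$. For $0\le s\le G$, the \textit{blocks} of scale $s$ are the intervals $[k\Delta_s,(k+1)\Delta_s)$ inside $[0,\Delta_G)$. They form a $b$-ary tree whose root contains the highway. A block is special if its scale is.
\begin{enumerate}
\item[(D5)] Discard an ordinary agent of scale $s$, or a rich agent of band $s$, if her interval does not lie inside a block of scale $s$.
\end{enumerate}
In both cases $|I_i|\le\Delta_s/M$, by (\ref{eq:scale}) and (\ref{eq:len}). So this happens with probability at most $1/M+\Delta_0/\Delta_s\le\eps$.

There are $N^{O_\eps(1)}$ outcomes. For at least one of them, the surviving members of an optimal set have $\rev\ge(1-5\eps)\OPT$. Fix such an outcome. From now on ``agent'' means surviving agent.

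We define two kinds of \textit{families} of agents. For a block $B$ of scale $s$, let $A_B$ be the set of ordinary agents of scale $s$ inside $B$. For a special block $B$ of scale $g$, let $X_B$ be the set of all agents of band $g$ inside $B$. Every agent lies in exactly one $X_B$, and every ordinary agent also lies in exactly one $A_B$. A family $A_B$ has $O_\eps(1)$ distinct valuations. A family $X_B$ has at most $K$ distinct valuations, where
\[
K=O_\eps(L)=O_\eps(\log C+\log\log N).
\]

\begin{lem}\label{lem:local}
Suppose $S_i\subseteq S_j$ and $v_j<v_i$. If $i$ is ordinary then $i$ and $j$ lie in the same $A_B$. If $i$ is rich then they lie in the same $X_B$.
\end{lem}
\begin{proof}
If $i$ is ordinary then $v_j<v_i\le y(S_i)\le y(S_j)$, so $j$ is ordinary. The scale of $j$ is at most that of $i$ because $v_j<v_i$, and at least that of $i$ by (\ref{eq:scale}). If $i$ is rich then the band of $j$ is at most that of $i$, and by (D2) it is not smaller. In both cases the blocks coincide, because the intervals intersect. \qed
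\end{proof}

\subsubsection{Simplifying the capacities.}
Reserve a copy of each item for every rich agent who requests it. By Lemma~\ref{lem:dual}(a) this leaves integer capacities $c'_e\ge(1-\eps)c_e$. Write $c'(t)=c'_e$ for a point $t$ in the segment of $e$. We show that a single number per block can summarize the capacity used by all larger scales.

\begin{defn}
A slot system gives each block $B$ a multiset of at most $m$ slots, which are intervals of items inside $B$. Put $h_B=0$ for the root. For a child $B'$ of $B$, let $h_{B'}$ be $h_B$ plus the number of slots of $B$ that meet $B'$. We require that every point $t$ lying in a slot of $B$ satisfies
\begin{equation}\label{eq:slot}
h_B+|\{\text{slots of $B$ containing $t$}\}|\le c'(t).
\end{equation}
The system seats a set $W$ if, for every $B$, the agents of $W\cap A_B$ can be matched to slots of $B$ that contain their intervals.
\end{defn}

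A seated set is feasible. To see this, take a point $t$ and the smallest block with a slot containing $t$. The left side of (\ref{eq:slot}) for this block counts every slot of the system that contains $t$.

Let $\gamma=\eps^2/(2b)$. Call a slot system \textit{simple} if every block has at most $(2b/\gamma)^2$ different slots.

\begin{lem}\label{lem:slots}
Every feasible $W$ has a subset $W'$ with $\rev(W')\ge\rev(W)-3\eps\OPT$ that is seated by a simple slot system.
\end{lem}
\begin{proof}
We remove ordinary agents in three steps. In each step the prices $\pi_W(S_i)\le v_i$ of the removed agents sum to at most $\eps\OPT$.

\textit{Step 1.} The vector with entry $1-\eps$ for each ordinary member of $W$ obeys the capacities $c'$. By total unimodularity, some set $U$ of these members obeys $c'$ and retains a $1-\eps$ fraction of their total price.

\textit{Step 2.} For a child $B'$ of a block $B$, let $n_{B'}$ be the number of agents in $U\cap A_B$ whose interval meets $B'$ without containing it. For every such $B'$, in any order, perform $n_{B'}$ rounds. In a round, take the remaining agents of $U$ inside $B'$, choose a minimal subfamily whose intervals have the same union, and remove it.

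A minimal subfamily of intervals covers no point more than twice. So by (\ref{eq:len}), a round removes valuation at most $2|B'|$. An agent $i$ of scale $s$ is counted in at most two numbers $n_{B'}$, and so is responsible for a loss of at most
\[
4\Delta_{s-1}\le4|I_i|/M\le\eps^2y(S_i).
\]
The total loss is at most $\eps^2Y\le\eps\OPT$.

Use the intervals of the remaining agents of $U\cap A_B$ as the slots of $B$. To check (\ref{eq:slot}), let $t$ lie in a slot of $B$, and let $B_0\supset\dots\supset B_r=B$ be the path from the root. The owner of this slot was present in every round of $B_1,\dots,B_r$. So each of these $\sum_an_{B_a}$ rounds removed an agent containing $t$. A slot of $B_{a-1}$ that meets $B_a$ either contains $t$ or is counted in $n_{B_a}$. Hence the left side of (\ref{eq:slot}) is at most the number of remaining agents containing $t$ plus the number of removed ones. This is at most $c'(t)$, because $U$ obeys $c'$.

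\textit{Step 3.} Let $B$ have scale $s$. Divide its slots into at most $b^2$ classes, according to the first and last child that they meet. By (\ref{eq:scale}), the slots of a class contain a common child. Leave a class of $k<1/\gamma$ slots unchanged.

For a larger class let $q=\lfloor\gamma k\rfloor$, and let $l_1\le\dots\le l_k$ be the left endpoints. Remove the first $q$ slots and their owners. For $a>q$, move the endpoint $l_a$ left to $l_{a'}$, where $a'=q\lfloor(a-1)/q\rfloor\ge a-q$. Treat the right endpoints symmetrically, again ranking all $k$ slots.

At most $(k/q)^2\le(2/\gamma)^2$ different slots remain in the class. Each contains its owner's interval and meets the same children as before, so no $h_{B'}$ increases. A point $t$ to the left of the common child lies in at most $|\{a>q:l_{a-q}\le t\}|$ new slots, which is at most the number of old slots containing it. The same holds on the right and inside the common child. So (\ref{eq:slot}) is preserved.

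The class loses valuation at most $2\gamma k\Delta_s=\eps^2k\Delta_{s-1}$. Each of its $k$ members has $y(S_i)\ge v_i\ge\Delta_{s-1}$. So the total loss over all classes is at most $\eps^2Y\le\eps\OPT$. \qed
\end{proof}

\subsubsection{Simplifying the prices.}
Let $\lambda(i)$ be the rank of agent $i$ in order of decreasing left endpoint, and let $\rho(i)$ be her rank in order of increasing right endpoint. Break ties in both orders by one common rule, which puts smaller bundles first and, among bundles of equal size, higher valuations first. Write $i\preceq j$ if $\lambda(i)\le\lambda(j)$ and $\rho(i)\le\rho(j)$. Then
\begin{equation}\label{eq:order}
(S_i\subseteq S_j\text{ and }v_j<v_i)\ \Longrightarrow\ i\preceq j\ \Longrightarrow\ S_i\subseteq S_j .
\end{equation}
A \textit{down-set} of a family is a subset that is closed downwards under $\preceq$ within the family.

We build a binary tree whose nodes are sets of agents, possibly empty. A \textit{rank split} divides a node $Q$ into a lower part $Q^-$ and an upper part $Q^+$ according to one of the two ranks. The other rank is the \textit{cross rank} of $Q$.

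For a block $B$, let $g(B)$ be the least special integer that is at least its scale. Let $Q_B$ be the set of agents inside $B$ whose band is at most $g(B)$. Start at $Q_B$ for the root block, which is the set of all agents. For $B$ of positive scale, split $Q_B$ as follows.
\begin{itemize}
\item Using at most $2b$ levels of rank splits, divide $Q_B$ into groups according to the first and last child of $B$ that an interval meets.
\item Consider the group lying inside a child $B'$. If $B'$ is not special, this group is $Q_{B'}$. If $B'$ is special, use a \textit{free split} to divide it into $Q_{B'}$ and the group of agents of band $g(B)$.
\item Continue recursively in the sets $Q_{B'}$.
\end{itemize}
All other groups, and the sets $Q_B$ of scale $0$, are halved repeatedly by $\lambda$ until at most one agent remains. The tree has $N^{O_\eps(1)}$ nodes and height $J=O_\eps(\log N)$.

The \textit{region} of $A_B$ is the subtree at $Q_B$ without the subtrees at $Q_{B'}$ for the children $B'$ of $B$. The region of $X_B$ is the subtree at $Q_B$ without the subtrees at $Q_{B'}$ for the special blocks $B'\subsetneq B$. Every node lies in exactly one region of each kind. The leaves holding the members of a family lie in its region. The members of a family have the same band, so a free split never separates two of them.

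A \textit{labeling} for a family $F$ assigns a threshold $z_Q\in\{0,\dots,m\}$ to every rank split $Q$ in its region. It \textit{certifies} a set $D\subseteq F$ if, at every such $Q$,
\begin{itemize}
\item all members of $F\cap Q^-$ with cross rank at most $z_Q$ are in $D$, and
\item no member of $F\cap Q^+$ with cross rank above $z_Q$ is in $D$.
\end{itemize}

\begin{lem}\label{lem:cert}
A set $D\subseteq F$ is a down-set if and only if some labeling certifies it.
\end{lem}
\begin{proof}
Given a down-set, let $z_Q$ be the largest cross rank in $D\cap Q^+$, or $0$ if there is none. Conversely, let $D$ be certified, and let $i\preceq j$ be distinct members of $F$ with $j\in D$. At the node $Q$ that separates them, $i\in Q^-$ and $j\in Q^+$. The cross rank of $j$ is at most $z_Q$. Hence so is that of $i$, and $i\in D$. \qed
\end{proof}

The conditions that the proper ancestors of a node $Q$ impose on $F\cap Q$ take the form
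\[
\lambda(i)\le\lambda^-\text{ or }\rho(i)\le\rho^-\ \Rightarrow\ i\in D,
\qquad
\lambda(i)>\lambda^+\text{ or }\rho(i)>\rho^+\ \Rightarrow\ i\notin D .
\]
We call $(\lambda^-,\rho^-,\lambda^+,\rho^+)$ the \textit{frame} of $Q$. At the top of the region it is $(0,0,m,m)$. The frame and threshold of a node determine the frames of its children, and each entry of a frame is $0$, $m$, or the threshold of an ancestor.

For the families $X=X_B$ we restrict the thresholds. Give each rich member of $X$ weight $w(i)=v_i$, and give all other agents weight $0$. Let $P=\lceil KJH_m/\eps\rceil$. For a rank split $Q$ in the region of $X$, let $\omega_Q(z)$ be the weight of the agents in $Q$ with cross rank at most $z$.

The \textit{portals} of $Q$ are $0$ and, for each $a=0,\dots,P$, the largest $z\le m$ with $\omega_Q(z)\le a\,w(Q)/P$. In particular $m$ is a portal. If $z^*$ is the least portal with $z^*\ge z$, then
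\begin{equation}\label{eq:portal}
\omega_Q(z^*)-\omega_Q(z)\le w(Q)/P .
\end{equation}
A down-set of $X$ is \textit{coarse} if it is certified by a labeling in which every $z_Q$ is a portal of $Q$ or of an ancestor of $Q$ in the region.

\begin{lem}\label{lem:coarse}
Every down-set $D$ of $X$ is contained in a coarse down-set $D'$ with $w(D'\setminus D)\le Jw(X)/P$.
\end{lem}
\begin{proof}
We go down the region, choosing thresholds and enlarging $D$. We maintain that, on arrival at $Q$, the set $D\cap Q$ is a down-set of $X\cap Q$ and obeys the frame of $Q$. At a free split there is nothing to do. Suppose $Q$ is split by $\lambda$; the other case is symmetric.

If $D\cap Q^+$ is empty, set $z_Q=0$. Otherwise let $j\in D\cap Q^+$ have the largest rank $z=\rho(j)$. Since $j$ obeys the frame, $z\le\rho^+$ and $\lambda(j)\le\lambda^+$. Set $z_Q=\min\{z^*,\rho^+\}$. This is at least $z$, and is a portal of $Q$ or of an ancestor. Add to $D$ all $i\in X\cap Q^-$ with $\rho(i)\le z_Q$.

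The added agents have $\lambda(i)<\lambda(j)\le\lambda^+$ and $\rho(i)\le\rho^+$, so the frame of $Q$ is still obeyed. Both conditions for $z_Q$ hold. The set $D\cap Q^-$ is a union of two down-sets of $X\cap Q^-$, and $D\cap Q^+$ is unchanged. So the invariant holds at both children.

The members of $X\cap Q^-$ with $\rho(i)\le z$ lie below $j$ and were already in $D$. By (\ref{eq:portal}), the added weight is at most $w(Q)/P$. Nodes of equal depth are disjoint, so the total added weight is at most $Jw(X)/P$. At the end every leaf obeys its frame, which means that the labeling certifies the final set. \qed
\end{proof}

\subsubsection{The dynamic program.}
We now combine the two simplifications.

\begin{defn}
A plan consists of:
\begin{itemize}
\item For every family $F$ and every valuation $u$ occurring in $F$, a down-set $D_{F,u}$ of $F$. It must be coarse if $F$ is one of the families $X_B$. Put $f_F(i)=\min\{u:i\in D_{F,u}\}$.
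\item A set $W$ such that $f_F(i)\le v_i$ for every $i\in W$ and every family $F$ containing $i$.
\item A simple slot system that seats $W$.
\end{itemize}
A rich winner $i\in X_B$ is charged $f_{X_B}(i)$, and an ordinary winner $i\in A_B$ is charged $f_{A_B}(i)$. The value of the plan is the sum of the charges.
\end{defn}

An ordinary winner must afford the prices of both her families, but is charged the unrounded one. This matters because Lemma~\ref{lem:coarse} bounds only the loss on rich agents.

\begin{lem}\label{lem:plan}
In every plan, $W$ is feasible and $\rev(W)$ is at least the value of the plan. Some plan has value at least $(1-9\eps)\OPT$.
\end{lem}
\begin{proof}
The set $W$ is seated and hence feasible. Let $i\in W$ be charged $f_F(i)$, and let $j\in W$ have $S_i\subseteq S_j$. If $v_j\ge v_i$ then $v_j\ge f_F(i)$. Otherwise $j\in F$ by Lemma~\ref{lem:local} and $i\preceq j$ by (\ref{eq:order}), so $f_F(i)\le f_F(j)\le v_j$. Thus $\pi_W(S_i)\ge f_F(i)$.

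For the second claim, Lemma~\ref{lem:slots} gives a set $W$ with $\rev(W)\ge(1-8\eps)\OPT$ that is seated by a simple slot system. Let $D_{F,u}$ be the down-set generated by the members of $W\cap F$ with valuation $u$. By (\ref{eq:order}), $\pi_W(S_i)\le f_F(i)\le v_i$ for all $i\in W\cap F$.

Enlarge the down-sets of the families $X_B$ using Lemma~\ref{lem:coarse}. This only lowers the functions $f_{X_B}$, so we obtain a plan. Charges change only for rich agents who were added to some down-set. Their total valuation is at most $KJv(R)/P\le\eps\OPT$, by (\ref{eq:bounds}). \qed
\end{proof}

\begin{lem}\label{lem:dp}
A plan of maximum value can be found in time $N^{O_\eps(1)}(\log N)^{O_\eps(K)}$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:cert} we may search for the down-sets together with their labelings. Let $Q$ be a node in the regions of $A_B$ and of $X$. A \textit{state} of $Q$ specifies:
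\begin{enumerate}
\item the number $h_B$, the multiset of slots of $B$, and the submultiset available to the agents of $Q$;
\item the frame of $Q$ for each down-set of $A_B$;
\item the frame of $Q$ for each down-set of $X$.
\end{enumerate}
For every state we compute the largest total charge of the agents of $Q$, over all choices made at $Q$ and below that are consistent with the state.

At a leaf we decide whether its agent, if any, belongs to each down-set of her families, subject to the frames. If a frame is contradictory for her, the value is $-\infty$. She may win if she can afford the prices of her families and, in case she is ordinary, an available slot contains her interval.

At an inner node we try all permitted thresholds and all divisions of the available slots between the two children, and add the values of the children. A child of the form $Q_{B'}$ starts a new region. It receives $h_{B'}$, which is determined by the state. We then maximize over all simple slot multisets for $B'$ that satisfy (\ref{eq:slot}), with all slots available and with initial frames for $A_{B'}$. If $B'$ is special, the frames for $X$ are replaced by initial frames for $X_{B'}$. The root is started in the same way, with $h=0$. Every requirement of a plan is checked either at a leaf or at the start of a region, so the recursion is exact.

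Parts 1 and 2 of a state consist of $O_\eps(1)$ polynomially bounded integers. Part 3 consists of at most $4K$ numbers, each taken from a known list of $O(JP)=O_\eps(\log^4N)$ portals. The choices at a node are bounded in the same way. \qed
\end{proof}

It remains to bound $(\log N)^{O_\eps(K)}$. The factor $(\log N)^{O_\eps(\log\log N)}$ is polynomial in $N$. If $\log N\le\log^2C$, then $(\log N)^{\log C}\le C^{2\log\log C}$. Otherwise $(\log N)^{\log C}\le2^{\sqrt{\log N}\log\log N}=O(N)$.

We compute a best plan for every outcome of the three random choices, keep the best winner set, and apply Lemma~\ref{lem:losers} to it in the original instance. This completes the proof of Theorem~\ref{thm:scheme}.

\subsection{Constant Factor for Highway Revenue, Arbitrary Capacities, Multi Envy Freeness}

\begin{thm}\label{thm:multi}
For the highway problem with arbitrary capacities, a multi envy free allocation/pricing with revenue at least $\OPT/18$ can be computed in polynomial time.
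\end{thm}

By Lemma~\ref{lem:sum} with $\alpha=1$, it is enough to achieve $\beta=17$ with unlimited supply. A \textit{peak pricing} gives each item a number $w_e\ge0$ and charges $\max_{e\in S}w_e$ for the bundle $S$. Peak pricings are admissible. We show that they capture a constant fraction of the revenue of every admissible pricing of intervals.

\begin{lem}\label{lem:mark}
Let $f$ be finite, nondecreasing and subadditive with $f(\emptyset)=0$, and let $D>0$. There is a random set of marked items such that every interval $I$ with $f(I)>2D$ contains a marked item, and an interval with $f(I)\le D$ contains one with probability at most $2f(I)/D$.
\end{lem}
\begin{proof}
Define anchors as follows. Let $a_1=1$, and let $a_{s+1}$ be the least $e>a_s$ with $f([a_s,e])>D$, as long as one exists. A \textit{piece} runs from an anchor up to, but not including, the next anchor; the last piece runs to $n$. Choose $r$ uniformly in $[0,D)$. For each $s$, mark the least $e_s\ge a_s$ with $f([a_s,e_s])>r$, if there is one. For every anchor but the last, $e_s$ exists and lies in $[a_s,a_{s+1}]$.

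Every piece either has $f\le D$ or is a single marked item. An interval without marked items contains at most one anchor. So it meets at most two pieces, both with $f\le D$, and hence has $f\le2D$.

An interval $I=[l,u]$ with $f(I)\le D$ also contains at most one anchor. So at most two of the items $e_s$ can fall in it. The event $e_s\in I$ requires $f([a_s,l-1])\le r<f([a_s,u])$, where the first interval is empty if $l\le a_s$. Since $[a_s,u]\subseteq[a_s,l-1]\cup I$, this has probability at most $f(I)/D$. \qed
\end{proof}

\begin{lem}\label{lem:peak}
On the highway with unlimited supply, some peak pricing earns at least $1/17$ of the optimal multi envy free revenue. A best peak pricing can be found in polynomial time.
\end{lem}
\begin{proof}
Let $W$ be optimal, and let $f=\min\{\pi_W,v_{\max}\}$. This function is admissible and agrees with $\pi_W$ on the bundles of winners. Choose $\psi$ uniformly in $[0,1)$. The \textit{levels} are the numbers $5^{\psi+k}\le v_{\max}$ with $k$ an integer. For each level $t$ apply Lemma~\ref{lem:mark} with $D=5t/2$. Let $w_e$ be the largest level at which $e$ is marked, or $0$ if there is none.

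Consider $i\in W$ with $\phi=f(S_i)\le v_i$, and let $t$ be the level with $t<\phi\le5t$. At level $t/5$ we have $2D=t<\phi$, so the peak price of $S_i$ is at least $t/5$. It exceeds $\phi$ only if $S_i$ has a mark at a level $5^kt$ with $k\ge1$. Given $\psi$, this has probability at most
\[
\sum_{k\ge1}\frac{4\phi}{5\cdot5^kt}=\frac{\phi}{5t}.
\]
So the expected payment of $i$ given $\psi$ is at least $t/5-\phi/25$. The number $\log_5(\phi/t)$ is uniform in $(0,1]$, so $\mathbb E[t]=4\phi/(5\ln5)$. Her expected payment is therefore at least
\[
\frac{\phi}{25}\Big(\frac4{\ln5}-1\Big)>\frac{\phi}{17}.
\]
Summing over $W$ proves the first claim.

For the second, we may assume that every $w_e$ is a valuation: cap it at $v_{\max}$ and round it up to the next valuation. Let $\Phi(l,r,u)$ be the best revenue from the agents inside $[l,r]$ when all $w_e\le u$, with $\Phi=0$ for an empty interval. Choosing an item $e$ with the largest number $u'$ gives
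\[
\Phi(l,r,u)=\max_{e\in[l,r],\ u'\le u}\big(u'\,\nu(l,r,e,u')+\Phi(l,e-1,u')+\Phi(e+1,r,u')\big),
\]
where $\nu(l,r,e,u')$ counts the agents with $e\in S_i\subseteq[l,r]$ and $v_i\ge u'$. \qed
\end{proof}

Apply Lemma~\ref{lem:peak} to the rich agents for $\theta=1$, and let $W_2$ be the set of those who can afford the resulting prices. By Observation~\ref{obs}(a), $\rev(W_2)$ is at least the revenue of the peak pricing, so $\beta=17$. Lemmas~\ref{lem:sum} and~\ref{lem:losers} complete the proof of Theorem~\ref{thm:multi}.

\begin{thebibliography}{99}

\bibitem{Aro98} S.~Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \textit{J. ACM} 45(5), 1998.

\bibitem{Bar96} Y.~Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. \textit{FOCS}, 1996.

\bibitem{BSW14} P.~Bonsma, J.~Schulz and A.~Wiese. A constant-factor approximation algorithm for unsplittable flow on paths. \textit{SIAM J. Comput.} 43(2), 2014.

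\bibitem{CDKT19} S.~Chawla, S.~Deep, P.~Koutris and Y.~Teng. Revenue maximization for query pricing. \textit{PVLDB} 13(1), 2019.

\bibitem{CS08} M.~Cheung and C.~Swamy. Approximation algorithms for single-minded envy-free profit-maximization problems with limited supply. \textit{FOCS}, 2008.

\bibitem{Elb12} K.~Elbassioni. A QPTAS for $\epsilon$-envy-free profit-maximizing pricing on line graphs. \textit{ICALP}, 2012.

\bibitem{EFS10} K.~Elbassioni, M.~Fouz and C.~Swamy. Approximation algorithms for non-single-minded profit-maximization problems with limited supply. \textit{WINE}, 2010. arXiv:1312.0137.

\bibitem{Fei98} U.~Feige. A threshold of $\ln n$ for approximating set cover. \textit{J. ACM} 45(4), 1998.

\bibitem{FFLS12} M.~Feldman, A.~Fiat, S.~Leonardi and P.~Sankowski. Revenue maximizing envy-free multi-unit auctions with budgets. \textit{EC}, 2012.

\bibitem{FL81} W.~Fernandez de la Vega and G.~Lueker. Bin packing can be solved within $1+\epsilon$ in linear time. \textit{Combinatorica} 1(4), 1981.

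\bibitem{FW09} A.~Fiat and A.~Wingarten. Envy, multi envy, and revenue maximization. \textit{WINE}, 2009. arXiv:0909.4569.

\bibitem{GR16} F.~Grandoni and T.~Rothvoss. Pricing on paths: a PTAS for the highway problem. \textit{SIAM J. Comput.} 45(2), 2016.

\bibitem{GW19} F.~Grandoni and A.~Wiese. Packing cars into narrow roads: PTASs for limited supply highway. \textit{ESA}, 2019.

\bibitem{Gur05} V.~Guruswami, J.~Hartline, A.~Karlin, D.~Kempe, C.~Kenyon and F.~McSherry. On profit-maximizing envy-free pricing. \textit{SODA}, 2005.

\bibitem{MSZ15} G.~Monaco, P.~Sankowski and Q.~Zhang. Revenue maximization envy-free pricing for homogeneous resources. \textit{IJCAI}, 2015.

\bibitem{Pic76} J.-C.~Picard. Maximal closure of a graph and applications to combinatorial problems. \textit{Management Science} 22(11), 1976.

\bibitem{Rag88} P.~Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \textit{J. Comput. Syst. Sci.} 37(2), 1988.

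\bibitem{Raz98} R.~Raz. A parallel repetition theorem. \textit{SIAM J. Comput.} 27(3), 1998.

\end{thebibliography}

\end{document}
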